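# MINIMAX RECOVERY OF A WARNING BOUNDARY WITHOUT KNOWING THE SEPARATION GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A warning boundary is the farthest lead at which an approaching failure can be told apart from safe operation. With $N$ episodes, $H$ leads, separation gap $\delta$, level $\alpha$, and $B$ resamples, a recent randomization selector errs with probability at most $\alpha+(4H/\alpha)e^{-N\delta^2/2}+e^{-\alpha B/(12H)}$. We determine the best possible error probabilities under the same assumptions. Our main result is a single selector that does not know $\delta$ and is minimax optimal for every $\delta\le1/7$, up to absolute constant factors in both the probability of overestimating the boundary and the probability of underestimating it. This holds for every sample size, number of leads, number of references, and level. For larger gaps, we obtain constant-factor optimality when the gap is known and the optimal exponent when it is not. At a fixed level, the guaranteed exponent rises from $\delta^2/2$ to at least $2\delta^2$, and no resampling is needed. The earlier selector provably cannot match this gain.

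## 1 INTRODUCTION

A maintenance system can only warn as early as its measurements allow. Run-to-failure records can be used to estimate this limit by comparing the state at each lead with safe states of the same asset. An estimate that is too large promises warnings the data cannot support, and one that is too small gives away preparation time. Each record costs a failure, so it matters how efficiently the records are used.

Anonymous (2026, Theorem 1) selects the farthest lead rejected by a Monte Carlo randomization test of the mean score. For $B\ge4H/\alpha$, that selector satisfies

$$\Pr(\widehat h\ne h^\star)\le\alpha+\frac{4H}{\alpha}e^{-N\delta^2/2}+e^{-\alpha B/(12H)}.\tag{1}$$

No lower bound accompanies this result. The general theory of composite testing suggests better tests, but builds them from a known alternative class, which here means a known gap. Testing a grid of gaps restores the exponent at the price of a factor that grows with the sample size.

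We show that this price can be avoided. Our contributions are:

- A selector that needs no knowledge of the gap and attains both minimax error probabilities up to absolute constants, simultaneously for all $\delta\le1/7$.
- A matching lower bound for all selectors. It gives the order of the minimax risk and the sharp leading constant in the number of episodes required.
- An explicit selector, with no resampling and no knowledge of the gap, that improves (1) whenever (1) is nontrivial.
- An example showing that a better analysis of the earlier selector could not give these results.

## 2 RELATED WORK

**Power of randomization tests.** Kim et al. (2022) and Domingo-Enrich et al. (2025) prove that permutation tests achieve minimax separation rates. Kim (2026) studies separation when the two error targets differ. A constant factor in separation changes the error exponent, so guarantees of this kind do not determine the order of the error probability. We bound the probability itself, in the model of Anonymous (2026).

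**Testing between known convex classes.** Tests built from a hardest pair of distributions control errors over convex classes (Goldenshluger et al., 2015). The closest general result is due to Vera-Sigüenza & Esposito (2026). For i.i.d. data from fixed compact convex classes with full support on a finite alphabet, and level $e^{-Nr}$ with $r$ fixed, they find the optimal type II exponent and its polynomial prefactor. Their test depends on both classes. Our known-gap bounds follow the same principle, and we claim no novelty for it. We go further by making the constants uniform in the classes and the level, and by attaining them with one test for a continuum of alternative classes.

**Testing with an unknown alternative.** The test of Hoeffding (1965) attains optimal exponents without knowing the alternative, but can lose at second order (Harsha et al., 2024). Ramdas (2026) obtains optimal exponents for two-sample betting tests on finite alphabets. For a simple null, sharper asymptotics are known against finitely many alternatives (Huang & Moulin, 2014) and against exponential families, where terms depending on the dimension appear (Moulin & Johnstone, 2015). Our null is composite, and our statistic maximizes over two parameters. We prove that it nevertheless has the tail of a single test.

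**Borrowed tools.** Random conversion of bounded data to bits is an established device in exact testing; see Schlag (2008). Products of the form $\prod_j(1-cX_j)$ are standard in betting on bounded means (Waudby-Smith & Ramdas, 2024), and Forré (2026) studies normalized powers of likelihood ratios for type II error control. The square-root correction to a Chernoff bound goes back to Bahadur & Ranga Rao (1960), with nonasymptotic versions in Talagrand (1995). Our closed-form exponent bounds parallel the bounds on Rényi divergence at a given total variation distance (Sason, 2016).

## 3 PROBLEM FORMULATION

We use the model of Anonymous (2026) unchanged. For episode $j\le N$ and lead $\ell\le H$, a pool contains a pre-event state $Y_{j\ell0}$ and $m\ge1$ safe states $Y_{j\ell1},\dots,Y_{j\ell m}$. Put $K=m+1$ and $x_*=m/K$. A fixed rule $g(y;\mathcal R)\in[0,1]$, symmetric in its references $\mathcal R$, gives the scores

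$$a_{j\ell}(i)=g\big(Y_{j\ell i};\{Y_{j\ell i'}:i'\ne i\}\big),\qquad i=0,\dots,m.$$

Episodes are independent. The pools are exchangeable at every lead beyond the boundary $h^\star\in\{0,\dots,H\}$. If $h^\star>0$, then

$$\frac1N\sum_{j=1}^N\mathbb E\Big[a_{jh^\star}(0)-\frac1K\sum_{i=0}^m a_{jh^\star}(i)\Big]\ge\delta>0.\tag{2}$$

Necessarily $\delta\le x_*$. Episodes may have different laws, leads may be dependent, and nothing is assumed at leads below $h^\star$.

A *selector* is a possibly randomized estimator of $h^\star$. It may use $g$ and the raw states. Its two worst-case errors are

$$e_+=\sup\Pr(\widehat h>h^\star),\qquad e_-=\sup\Pr(\widehat h<h^\star).$$

The suprema range over all scoring rules, boundaries, and laws satisfying the assumptions with the given $N,H,m,\delta$. The minimax risk over this class is $\mathfrak R=\inf_{\widehat h}\sup\Pr(\widehat h\ne h^\star)$.

## 4 METHOD

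We reduce each pool to a binary contrast, combine the contrasts through a two-parameter family of statistics, and report the farthest lead whose statistic crosses a threshold.

### 4.1 BINARY CONTRASTS

Draw independent uniform variables $U_{j\ell}$ on $(0,1)$ and set

$$Z_{j\ell i}=\mathbf 1\{a_{j\ell}(i)>U_{j\ell}\},\qquad p_{j\ell}=\frac1K\sum_{i=0}^mZ_{j\ell i},\qquad X_{j\ell}=Z_{j\ell0}-p_{j\ell}.$$

Rounding preserves means, so $N^{-1}\sum_j\mathbb EX_{jh^\star}\ge\delta$. It also preserves exchangeability. Hence, at a lead beyond the boundary, the contrasts are independent given the fractions $(p_{j\ell})_j$, with laws $Q_{p_{j\ell}}$. Here $Q_p$ is the law of a Bernoulli$(p)$ variable minus $p$.

### 4.2 A TWO-PARAMETER FAMILY

For $\xi=(c,\lambda)$ with $0\le c<1/x_*$ and $\lambda\ge0$, define

$$\phi_\xi(x)=(1-cx)^{-\lambda/c},\qquad F_\xi(p)=\mathbb E_{Q_p}\phi_\xi(X),\qquad M_\xi=\max_{p\in\mathcal G}F_\xi(p),$$

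where $\mathcal G=\{1/K,\dots,m/K\}$ and $\phi_{(0,\lambda)}(x)=e^{\lambda x}$. Convexity gives $M_\xi\ge1=F_\xi(0)=F_\xi(1)$. The statistic at lead $\ell$ is

$$W_\ell(\xi)=\sum_{j=1}^N\log\frac{\phi_\xi(X_{j\ell})}{M_\xi}.$$

For $0<\delta<x_*$ and $r>0$, the associated exponent is

$$I_m(\delta,r)=\sup_{0<c<1/x_*,\ \lambda>0}\Big\{-\log(1-c\delta)-\frac c\lambda\big(r+\log M_{(c,\lambda)}\big)\Big\}.\tag{3}$$

It is finite and nonnegative, and the supremum is attained whenever it is positive (Appendix A).

### 4.3 SELECTORS

Fix a threshold $L>0$. Our main selector is

$$\widehat h_L=\max\{\ell:T_\ell\ge L\},\qquad T_\ell=\max_{\xi\in\Xi}W_\ell(\xi),\qquad \Xi=\{(c,\lambda)\in[0,1]^2:c+\lambda\le9/10\},\tag{4}$$

with $\max\varnothing=0$. The gap does not enter this definition.

Two variants cover large gaps and give explicit constants.

The *tuned selector* for $(\delta,L)$ rejects lead $\ell$ when $W_\ell(\xi)\ge L$, where $\xi$ attains $I_m(\delta,L/N)$. If this exponent is zero, it rejects nothing.

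The *grid selector* at level $\alpha\in(0,1)$ runs the tuned tests for

$$\delta_k=\sqrt{k/N},\qquad L_k=\log\frac{Hk(k+1)}{2\alpha},$$

over all integers $k\ge2$ with $\delta_k<x_*$. It rejects a lead when any of these tests does. Both variants return the farthest rejected lead, or zero if there is none.

## 5 STATISTICAL PROPERTIES

We first identify the optimal errors, then evaluate their exponent and compare it with (1). The final results explain why adaptation costs only a constant and how to calibrate the threshold. Throughout, write

$$\Psi(u)=\frac{e^{-u}}{\sqrt{1+u}},\qquad b(L)=N\,I_m(\delta,L/N).$$

**Optimal errors with an unknown gap.**

**Theorem 1** (Adaptive minimax recovery)**.** *There is an absolute constant $C\ge8$ such that the following hold for all $N,H,m\ge1$, $L>0$, and $0<\delta\le1/7$.*

*(a) The selector (4) satisfies*

$$e_+\le C\,H\,\Psi(L),\qquad e_-\le C\,\Psi(b(L)).$$

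*(b) Every selector, even one that knows $\delta$, satisfies*

$$e_+\le\min\Big\{\frac18,\frac{H\,\Psi(L)}C\Big\}\quad\Longrightarrow\quad e_-\ge\frac{\Psi(b(L))}C.$$

*For $1/7<\delta<x_*$, both statements hold with the tuned selector in (a) and with $C$ depending only on $m$ and $\delta$.*

**Corollary 1** (Cost of adaptation and minimax risk)**.** *Given $\alpha\in(0,1)$, choose $L$ by $CH\Psi(L)=\alpha$. Then $\widehat h_L$ has $e_+\le\alpha$, and simultaneously for all $\delta\le1/7$,*

$$e_-(\widehat h_L)\le C^2\inf\big\{e_-(\widetilde h):e_+(\widetilde h)\le\alpha/C^2\big\}.$$

*Moreover, for every $\delta<x_*$ there is a unique $L_*>0$ with $H\Psi(L_*)=\Psi(b(L_*))$. With the corresponding constant from Theorem 1,*

$$C^{-1}H\Psi(L_*)\le\mathfrak R\le2C\,H\Psi(L_*).$$

These statements are nonasymptotic. For example, the gap may shrink with $N$, the level may be exponentially small, and the number of references may grow arbitrarily fast.

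**Size of the exponent.** Let $v_*=\max_{p\in\mathcal G}p(1-p)$. This equals $1/4$ for odd $m$ and $(1-K^{-2})/4$ for even $m$, so $v_*\ge2/9$.

**Proposition 1** (Closed-form bounds)**.** *For $0<\delta<x_*$ and $r>0$,*

$$I_m(\delta,r)\ge\max\big\{-\log(1-\delta^2)-r,\ (\sqrt2\,\delta-\sqrt r)_+^2\big\}.\tag{5}$$

*As $\delta\to0$, uniformly in $m$ and $r$,*

$$\sqrt{I_m(\delta,r)}=\Big(\frac{\delta+O(\delta^2)}{\sqrt{2v_*}}-\sqrt r\Big)_+.\tag{6}$$

**Corollary 2** (Number of episodes)**.** *As $\delta,\alpha,\beta\to0$, uniformly in $H$ and $m$, the least $N$ at which some selector has $e_+\le\alpha$ and $e_-\le\beta$ is*

$$(1+o(1))\,\frac{2v_*}{\delta^2}\Big(\sqrt{\log(H/\alpha)}+\sqrt{\log(1/\beta)}\Big)^2.$$

*The selector (4) attains this value.*

Even with unlimited resampling, (1) asks for $2\delta^{-2}\log(4H/(\alpha\beta))$ episodes. For odd $m$, this is asymptotically between two and four times the optimum.

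**Explicit guarantees for all gaps.**

**Theorem 2** (Recovery without resampling)**.** *Let $\alpha\in(0,1)$.*

*(a) For $\delta<x_*$, the tuned selector with $L=\log(H/\alpha)$ has $e_+\le\alpha$ and*

$$e_-\le e^{-b(L)}\le\exp\Big\{-\big(\sqrt{2N}\,\delta-\sqrt{\log(H/\alpha)}\big)_+^2\Big\}.$$

*(b) The grid selector has $e_+\le\alpha$. If $N\delta^2>2$ and $k=\lceil N\delta^2\rceil-1$, it also has*

$$e_-\le e^{-NI_m(\delta_k,L_k/N)}\le\frac{Hk(k+1)}{2\alpha}e^{-k}<\frac{4H}{\alpha}e^{-N\delta^2/2}.$$

*(c) Fix $m$ and $\delta<x_*$. Suppose $\alpha\le1/8$ and $N^{-1}\log(H/\alpha)\to r>0$ as $N\to\infty$. Then the grid selector has $-N^{-1}\log e_-\to I_m(\delta,r)$, and no selector with $e_+\le\alpha$ has a larger exponent.*

When $N\delta^2\le2$, the right side of (1) exceeds one. Part (b) therefore improves (1) in every nontrivial case.

For example, take $H=30$, $\delta=0.1$, and a target of $0.05$ for each error. Bound (1) needs at least 2,156 episodes and more than 21,000 resamples per lead. Part (a) needs 908 episodes and no resamples.

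**Proposition 2** (Limit of the mean-score selector)**.** *Let $N$ be even, $\alpha\le1/2$, and $\delta<x_*$. For every $B$, the selector of Anonymous (2026) has*

$$e_-\ge(8N)^{-1/2}\big(1-\delta^2/x_*^2\big)^{N/2}.$$

For $m\ge2$ and $\delta\le1/7$, its exponent is thus below $1.2\,\delta^2$. With many references and a small gap, it is at most $(1/2+o(1))\delta^2$. At fixed $H$ and $\alpha$, the selector (4) has exponent at least $2\delta^2$.

**Why adaptation costs only a constant.** The main step in Theorem 1 is the following inequality.

**Proposition 3** (Tail of the maximized statistic)**.** *Let $X_j\sim Q_{p_j}$ be independent, with arbitrary $p_j\in\mathcal G\cup\{0,1\}$, and form $T$ as in (4). Then $\Pr(T\ge L)\le C\Psi(L)$ for all $L>0$, with $C$ absolute.*

A log-likelihood ratio maximized over two free Gaussian means has tail $e^{-L}$, which is too large by a factor $\sqrt L$. The normalization by $M_\xi$ removes this factor. If the fractions $p_j$ are equal, all parameters test the same direction. If they vary, the parameters test different directions, but the fractions cannot all nearly maximize $F_\xi$ in many of those directions at the same signal strength. Appendix B shows that the resulting penalty pays for the additional directions.

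The proposition also applies to resampled pools, so the statistic can be calibrated without a numerical value for $C$.

**Corollary 3** (Randomization calibration)**.** *At each lead, recompute $T_\ell$ on $B\ge4H/\alpha$ independent resamples, each choosing the candidate index uniformly and independently in every rounded pool. Return the farthest lead whose plus-one Monte Carlo $p$-value is at most $\alpha/H$. Then $e_+\le\alpha$. If $\delta\le1/7$ and $CH\Psi(L)=\alpha/4$, then*

$$e_-\le C\Psi(b(L))+e^{-\alpha B/(12H)}.$$

## 6 DISCUSSION

The constant in Theorem 1 is not optimized, and the proof gives a large value. Theorem 2 is the appropriate result for numerical planning, and Corollary 3 gives valid calibration of the main statistic. We do not prove constant-factor adaptation for $\delta>1/7$. In that range, optimality without knowledge of the gap is established only for the exponent.

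The lower bound concerns the worst case permitted by the assumptions, in which only one lead is distinguishable. A model with persistent degradation could permit a smaller dependence on $H$. As in the earlier work, the results concern the boundary and say nothing about the recall or precision of a trained warning system.

## 7 CONCLUSION

We have determined both errors of warning-boundary recovery up to constant factors under exchangeable safe references. For gaps up to $1/7$, the constants are absolute and one selector attains them without knowing the gap. The analysis also gives the sharp number of episodes required and shows that the mean-score selector is suboptimal.

## A PROOFS FOR A KNOWN GAP

### A.1 Tails of bounded sums

A variable has *range at most $A$* if it lies in an interval of length $A$. We use two classical facts about such variables.

- Hoeffding's lemma: $\mathbb Ee^{Z-\mathbb EZ}\le e^{A^2/8}$ (Hoeffding, 1963).
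- The Berry–Esseen theorem: if a sum of independent such variables has variance $V>0$, its standardized distribution function is within $A/\sqrt V$ of the standard normal one (Shevtsova, 2010).

Tilting by $e^{tZ}$ with $|t|\le1$ changes probabilities, and hence variances, by a factor between $e^{-A}$ and $e^A$. Taylor's formula for the cumulant function therefore gives

$$\tfrac12e^{-A}\operatorname{Var}Z\le\log\mathbb Ee^{Z-\mathbb EZ}\le\tfrac12e^{A}\operatorname{Var}Z.\tag{7}$$

Below, $C_A$ denotes a constant depending only on $A$.

**Lemma 1.** *Let $S=\sum_jS_j$ have independent summands of range at most $A$, where $A\ge1$, and let $y\ge0$.*

*(a) If $\mathbb ES\le A(1+\operatorname{Var}S)$, then $\mathbb Ee^{-|S-y|/2}\le C_A/\sqrt{1+y}$.*

*(b) If $\mathbb Ee^S\le1$, then $\Pr(S\ge y)\le C_A\Psi(y)$.*

*Proof.* (a) We may assume $y>8A$. Put $V=\operatorname{Var}S$. If $V\ge y/(8A)$, Berry–Esseen bounds the probability of each unit interval by $(1+2A)/\sqrt V$, and summing over unit intervals proves the claim. Otherwise $\mathbb ES\le y/4$. Chebyshev's inequality then gives $\Pr(S\ge y/2)\le16V/y^2\le2/y$, so the expectation is at most $2/y+e^{-y/4}$.

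(b) Subtract $\log\mathbb Ee^{S_j}$ from each $S_j$. This does not decrease $S$, so we may assume $\mathbb Ee^{S_j}=1$. Let $\widetilde{\mathbb E}$ denote expectation under the product law with density $e^S$. Since $\widetilde{\mathbb E}e^{-S_j}=1$, equation (7) gives

$$\widetilde{\mathbb E}S_j=\log\widetilde{\mathbb E}e^{-(S_j-\widetilde{\mathbb E}S_j)}\le e^A\,\widetilde{\operatorname{Var}}\,S_j.$$

Part (a), with $e^A$ in place of $A$, now bounds the right side of

$$\Pr(S\ge y)=\widetilde{\mathbb E}\big[e^{-S}\mathbf 1\{S\ge y\}\big]\le e^{-y}\,\widetilde{\mathbb E}e^{-|S-y|/2}.\qquad\square$$

### A.2 The hardest pair of laws

Write $\eta=\lambda/c$ and $\kappa=c+\lambda$. Put $\psi=(\phi_\xi-1)/\lambda$, so that $\psi'(x)=(1-cx)^{-1-\eta}$. Let $\Phi(c,\eta)$ be the objective in (3).

Since $M_\xi\ge1$, we have $I_m(\delta,r)\le-\log(1-\delta/x_*)$. Letting $c\to0$ and then $\eta\to\infty$ shows that $I_m\ge0$. As a finite supremum of decreasing affine functions of $r$, the exponent is convex, nonincreasing, and continuous on $r>0$.

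**Lemma 2.** *Suppose $I=I_m(\delta,r)>0$. Then (3) has a maximizer $\xi$. For every maximizer, there is a mixture $Q$ of laws $Q_p$, with $p\in\mathcal G$ and $F_\xi(p)=M_\xi$, such that the probability laws $d\widetilde Q\propto\phi_\xi\,dQ$ and $dP\propto\psi'\,dQ$ satisfy*

$$\mathbb E_PX=\delta,\qquad\mathrm{KL}(\widetilde Q\|Q)=r,\qquad\mathrm{KL}(\widetilde Q\|P)=I.\tag{8}$$

*Proof.* The inequalities $M_\xi\ge1$ and $M_\xi\ge K^{-1}(1-cx_*)^{-\eta}$ give

$$\Phi\le-\log(1-c\delta)-\frac r\eta,\qquad\Phi\le\log\frac{1-cx_*}{1-c\delta}+\frac{\log K}\eta.$$

On $\{\Phi\ge I/2\}$, the first keeps $c$ and $\eta$ away from zero. The second then bounds $\eta$ above and keeps $c$ away from $1/x_*$. This set is compact, so an interior maximizer exists.

The function $\Phi$ is a minimum of finitely many smooth functions, indexed by $p$. At a maximizer, zero lies in the convex hull of the gradients of the active functions. Otherwise a separating direction would increase all of them. Use the weights of this convex combination to define $Q$. Every active $p$ has $F_\xi(p)=M_\xi$, so the gradient equations in $c$ and $\eta$ read

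$$\mathbb E_{\widetilde Q}\frac X{1-cX}=\frac\delta{1-c\delta},\qquad-\eta\,\mathbb E_{\widetilde Q}\log(1-cX)=r+\log M_\xi.$$

The first implies $\mathbb E_{\widetilde Q}(1-cX)^{-1}=(1-c\delta)^{-1}$. Hence $dP/d\widetilde Q=(1-c\delta)/(1-cx)$ and $\mathbb E_PX=\delta$. Substituting the second into the two divergences gives the rest of (8). $\square$

**Lemma 3.** *At a maximizer in Lemma 2, the range of $\log\psi'$ on $[-x_*,x_*]$ is at most a constant $A=A(m,\delta)\ge1$ that does not depend on $r$. If $\delta\le1/7$, then*

$$\kappa\le\frac{9\delta}{2(1-2\delta)}\le\frac9{10},$$

*and we may take $A=18$.*

*Proof.* Suppose first that $\delta\le1/7$. Expand $\psi(x)=x+\sum_{k\ge2}\beta_kx^k$, where all $\beta_k>0$ and $\beta_2=\kappa/2$. For $p\le1/2$, all moments of $Q_p$ are nonnegative, and the third is positive when $0<p<1/2$. Since $Q_{1-p}$ is the reflection of $Q_p$, every active $p$ is at most $1/2$. With $\mathcal Z=\mathbb E_Q\psi'$, it follows that

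$$\delta\mathcal Z=\mathbb E_Q[X\psi'(X)]\ge2\,\mathbb E_Q\psi=2\max_{p\in\mathcal G}\mathbb E_{Q_p}\psi\ge\kappa v_*\ge2\kappa/9.$$

Each support point of $Q$ is negative or at least $1/2$. In both cases $\psi'(x)-1\le2x(\psi'(x)-1)$. Taking expectations gives $\mathcal Z-1\le2\delta\mathcal Z$, which proves the bound on $\kappa$. Finally, $(\log\psi')'=\kappa/(1-cx)\le9$ on $[-1,1]$.

For general $\delta$, put $x'=x_*-1/K\ge0$, $y=(1-cx')/(1-cx_*)$, and $a=(1+\eta)\log y$. Thus $a$ is the increment of $\log\psi'$ over $[x',x_*]$. By convexity, the full range is at most $2ma$.

Use Bernoulli's inequality $z^{1+\eta}\ge1+(1+\eta)(z-1)$ and the bound $\log y/(1-1/y)\ge1+\frac12\log y$. They give

$$\psi(x_*)\ge\int_{x'}^{x_*}\psi'=\frac{\psi'(x')}K\int_0^1\big(1-t(1-1/y)\big)^{-1-\eta}dt\ge\frac{a\,\psi'(x')}{2K}.$$

Suppose $a>4K^2$. Since $\psi(x)\ge x\ge-1$ and $\psi'(x')\ge1$,

$$\mathbb E_{Q_{1/K}}\psi>2\psi'(x')-1\ge\psi'(x')\ge\psi(x')\ge\mathbb E_{Q_p}\psi\qquad\text{for }p\in\mathcal G,\ p\ge2/K.$$

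Thus $Q=Q_{1/K}$. The mean condition in (8) now gives

$$\frac{1/K+\delta}{x_*-\delta}=\frac{\psi'(x_*)}{m\,\psi'(-1/K)}\ge\frac{e^a}m.$$

In all cases, therefore, $a\le\max\{4K^2,\log(m/(x_*-\delta))\}$. $\square$

### A.3 Errors of the tuned selector

The bounds below are trivial when $b=b(L)=0$, so assume $b>0$. At a lead beyond the boundary, $\mathbb Ee^{W_\ell(\xi)}\le1$. At the boundary, set

$$S=\sum_j\log\frac{1-cX_{jh^\star}}{1-c\delta}.$$

Independence and the arithmetic–geometric mean inequality give $\mathbb Ee^S\le1$. By (3), $W_{h^\star}(\xi)<L$ holds exactly when $S>b$.

Overestimation requires a rejection beyond the boundary, and underestimation requires a failure to reject at the boundary. Markov's inequality and a union bound give

$$e_+\le He^{-L},\qquad e_-\le\sup\Pr(W_{h^\star}(\xi)<L)\le e^{-b}.\tag{9}$$

By Lemma 3, the summands of $W_\ell(\xi)$ and $S$ have range at most $A$. Lemma 1(b) therefore also gives

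$$e_+\le C_AH\Psi(L),\qquad e_-\le\sup\Pr(W_{h^\star}(\xi)<L)\le C_A\Psi(b).\tag{10}$$

### A.4 The lower bound

*Proof of Theorem 1(b).* First assume $b=b(L)>0$, and take $Q,\widetilde Q,P$ from Lemma 2 with $r=L/N$.

**The instances.** Use binary states and $g(y;\mathcal R)=y$. A contrast $x>0$ is realized by a candidate equal to one and $K(1-x)-1$ references equal to one. A contrast $x<0$ is realized by a candidate equal to zero and $-Kx$ references equal to one. Place the ones uniformly among the references. When the contrast has law $Q$, this pool is exchangeable.

Under $\mathbb P_0$, let all pools be independent with contrast law $Q$. Under $\mathbb P_h$, replace $Q$ by $P$ at lead $h$. By (8), $\mathbb P_h$ satisfies the assumptions with $h^\star=h$. Its likelihood ratio against $\mathbb P_0$ is $\mathcal L_h=\prod_j(dP/dQ)(X_{jh})$.

**Overlap at one lead.** Put $s=\eta/(1+\eta)$, $U_j=\log\psi'(X_j)-\mathbb E_{\widetilde Q}\log\psi'$, and $U=\sum_jU_j$. By (8),

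$$\frac{d\widetilde Q^N}{dQ^N}=e^{L+sU},\qquad\frac{d\widetilde Q^N}{dP^N}=e^{b-(1-s)U}.$$

Write $\widetilde{\mathbb E}$ for expectation under $\widetilde Q^N$, and let $V$ be the variance of $U$ under that law. Then $\widetilde{\mathbb E}e^{-sU}=e^L$ and $\widetilde{\mathbb E}e^{(1-s)U}=e^b$. Applying (7) to each summand gives

$$\min(s,1-s)^2\,V\le C_A\min(L,b).\tag{11}$$

With $t=e^{L-b}$, define

$$\mu=\mathbb E_0\min(\mathcal L_h,t)=e^{-b}\,\widetilde{\mathbb E}\min\big(e^{(1-s)U},e^{-sU}\big).$$

If $\sqrt V\le12A$, Jensen's inequality shows that the last expectation is at least $\widetilde{\mathbb E}e^{-|U|}\ge e^{-12A}$.

Otherwise, take the longer of the intervals $[0,12A/s]$ and $[-12A/(1-s),0]$. The integrand is at least $e^{-12A}$ there. Put

$$z=\min\Big\{1,\frac{12A}{\min(s,1-s)\sqrt V}\Big\}\ge\frac{12A}{\sqrt V}.$$

A standard normal variable lies in $[0,z]$ with probability at least $z/3$. By Berry–Esseen, $U$ lies in the chosen interval with probability at least $z/3-2A/\sqrt V\ge z/6$.

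In both cases, (11) yields $\mu\ge e^{-b}/(C_A\sqrt{1+\min(L,b)})$. In particular,

$$\mu\ge\Psi(b)/C_A,\qquad\mu/t\ge\Psi(L)/C_A.\tag{12}$$

**Combining the leads.** Let $S=\sum_{h=1}^H\min(\mathcal L_h,t)$. Independence gives $\mathbb E_0S=H\mu$ and $\mathbb E_0S^2\le H^2\mu^2+Ht\mu$. If $C\ge8C_A$, the hypothesis of the theorem and (12) imply

$$\mathbb P_0(\widehat h\ne0)\le\tfrac18\min\{1,H\mu/t\}.$$

Cauchy–Schwarz then gives $\mathbb E_0[S\mathbf 1\{\widehat h\ne0\}]\le H\mu/2$. Consequently,

$$He_-\ge\sum_{h=1}^H\mathbb P_h(\widehat h=0)\ge\mathbb E_0[S\mathbf 1\{\widehat h=0\}]\ge H\mu/2,$$

and (12) proves the claim.

Finally, suppose $b(L)=0$. Let $L_0\le L$ be the smallest zero of $b(\cdot)$. It is positive by (5), which is proved independently below. The hypothesis also holds at every $L'<L_0$, because $\Psi$ decreases. Apply the result at $L'$ and let $L'\uparrow L_0$. $\square$

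### A.5 Bounds on the exponent

*Proof of Proposition 1.* For the first bound in (5), take $c=\lambda=2\delta/(1+\delta^2)$. By Cauchy–Schwarz,

$$(1-c(1-p))(1+cp)=\big((1-c)(1-p)+p\big)\big((1+c)p+1-p\big)\ge p(1-p)\big(1+\sqrt{1-c^2}\big)^2.$$

Hence

$$F_\xi(p)-1=\frac{c^2p(1-p)}{(1-c(1-p))(1+cp)}\le\delta^2.$$

Since $1-c\delta=(1-\delta^2)/(1+\delta^2)$, the first bound follows.

For the second, fix $\eta>0$ and put $n=1+\eta$. Define

$$J(\delta)=\sup_{0\le c<1/x_*}\big\{-\log(1-c\delta)-\eta^{-1}\log M_{(c,\eta c)}\big\}.$$

With $t=c/(1-c\delta)\in[0,1/(x_*-\delta))$, the expression in braces equals

$$-\eta^{-1}\log\max_{p\in\mathcal G}\mathbb E_{Q_p}\big(1-t(X-\delta)\big)^{-\eta}.$$

The value $t_0=4\delta/n$ is admissible because $4\delta(x_*-\delta)\le x_*^2<1$. Each expectation is convex in $t$, and we claim that its derivative at $t_0$ is nonpositive. This is immediate if $q=p+\delta\ge1$. If $q<1$, it is equivalent to

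$$\int_{-q}^{1-q}\frac{4\delta\,dy}{1-4\delta y/n}\le\log\frac{q(1-p)}{p(1-q)}.$$

The left side is convex in $1/n\in[0,1]$, so it suffices to check the endpoints. At zero, the inequality is $4\delta\le\int_p^q\frac{du}{u(1-u)}$. At one, it is

$$\frac{1+4\delta q}{1-4\delta(1-q)}\le\frac{1+\delta/(1-q)}{1-\delta/q}.$$

Both follow from $4u(1-u)\le1$.

The supremum defining $J(\delta)$ may therefore be restricted to $t\ge t_0$. For any such $c$, replacing $\delta$ by $\delta+\epsilon<x_*$ increases the objective by $-\log(1-t\epsilon)\ge t_0\epsilon$. Thus $J(\delta+\epsilon)\ge J(\delta)+4\delta\epsilon/n$. Summing over finer partitions and using $J(0)\ge0$ gives $J(\delta)\ge2\delta^2/n$. Hence

$$I_m(\delta,r)\ge\sup_{\eta>0}\Big\{\frac{2\delta^2}{1+\eta}-\frac r\eta\Big\}=(\sqrt2\,\delta-\sqrt r)_+^2.$$

For (6), consider parameters with $\kappa\le7\delta$. By Lemma 3, these include every maximizer when $I_m>0$ and $\delta\le1/7$. On $[-1,1]$ we have $\phi_\xi''=\lambda\kappa(1+O(\delta))$, so $\log M_\xi=\frac12v_*\lambda\kappa(1+O(\delta))$. The objective in (3) therefore lies between the two expressions

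$$c\Big[\delta_\pm-\frac{v_*(c+\lambda)}2-\frac r\lambda\Big],\qquad\delta_\pm=\delta\pm C'\delta^2,$$

with $C'$ absolute. Their suprema over $c,\lambda>0$ are $(\delta_\pm-\sqrt{2v_*r})_+^2/(2v_*)$. When positive, these are attained at $\lambda=\sqrt{2r/v_*}$ and $\kappa=\delta_\pm/v_*$, which is at most $7\delta$ for small $\delta$. This proves (6). $\square$

### A.6 The mean-score selector

*Proof of Proposition 2.* The earlier selector compares $\sum_ja_{j\ell}(0)$ with $B$ copies in which the candidate indices are redrawn uniformly. If $n_B$ copies are at least as large as the observed value, it rejects when $(1+n_B)/(B+1)\le\alpha/H$.

Take $h^\star=H$ and $g(y;\mathcal R)=y$. At lead $H$, let each pool be $(1,0,\dots,0)$ with probability $(1+\delta/x_*)/2$, and $(0,1,\dots,1)$ otherwise. The gap is $\delta$. The two patterns occur equally often with probability

$$\binom N{N/2}2^{-N}\big(1-\delta^2/x_*^2\big)^{N/2}\ge(2N)^{-1/2}\big(1-\delta^2/x_*^2\big)^{N/2}.$$

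On this event, a resampled total minus the observed total is the difference of two independent $\mathrm{Bin}(N/2,1/K)$ variables. It is nonnegative with probability at least $1/2$. Hence $n_B\ge B/2$ with conditional probability at least $1/2$, and in that case lead $H$ is not rejected. $\square$

## B ADAPTATION TO AN UNKNOWN GAP

In this appendix, $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants, and $\|\cdot\|$ is the Euclidean norm. Sections B.1–B.3 fix $p_1,\dots,p_N$ as in Proposition 3 and omit the lead index. Parameters with $\lambda=0$ give $W=0$ and can be ignored.

### B.1 The statistic as a penalized likelihood ratio

Put $v_j=p_j(1-p_j)$. For $\theta\in\mathbb R^N$, define

$$\Lambda_\theta=\sum_j\big(\theta_jX_j-\log\mathbb Ee^{\theta_jX_j}\big),\qquad R(\theta)^2=\mathbb E_\theta\Lambda_\theta,$$

where $R\ge0$ and $\mathbb E_\theta$ refers to the product law with density $e^{\Lambda_\theta}$.

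We have $R(\theta)^2=\sum_jk_j(\theta_j)$, where $k_j(0)=0$ and $k_j'(t)$ is $t$ times the tilted variance of $X_j$. For $t\ge0$ bounded by an absolute constant, $k_j'(t)\asymp tv_j$. In particular, $\sqrt{k_j}$ has a bounded derivative. For vectors with such coordinates,

$$R(\theta)^2\asymp\sum_jv_j\theta_j^2,\qquad|R(\theta)-R(\theta')|\lesssim\|\theta-\theta'\|.\tag{13}$$

Suppose in addition that $\sum_jv_j\gtrsim N$ and that the coordinates of $\theta'$ are within a constant factor of each other. Then

$$\theta_j'-\theta_j\ge t\ge0\ \text{ for all }j\quad\Longrightarrow\quad R(\theta')-R(\theta)\gtrsim t\sqrt N.\tag{14}$$

Indeed, $R(\theta')^2-R(\theta)^2\gtrsim t\sum_jv_j\theta_j'$, while $R(\theta')+R(\theta)\lesssim\sqrt N\max_j\theta_j'$.

For $\xi\in\Xi$, let

$$w_c(p)=\int_{-p}^{1-p}\frac{dx}{1-cx}\in[1/2,10],\qquad\theta_j(\xi)=\lambda w_c(p_j)=\log\frac{\phi_\xi(1-p_j)}{\phi_\xi(-p_j)}.$$

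Each $X_j$ takes values in $\{-p_j,1-p_j\}$, so

$$W(\xi)=\Lambda_{\theta(\xi)}-D(\xi),\qquad D(\xi)=\sum_j\log\frac{M_\xi}{F_\xi(p_j)}\ge0.\tag{15}$$

Let $\bar p=N^{-1}\sum_jp_j$ and $\sigma^2=N^{-1}\sum_j(p_j-\bar p)^2$. We split $\theta(\xi)=\rho\,u(c)$ into a size and a direction:

$$\rho=\sqrt N\,\lambda\,w_c(\bar p)\asymp\sqrt N\lambda,\qquad u_j(c)=\frac{w_c(p_j)}{\sqrt N\,w_c(\bar p)}\asymp N^{-1/2}.$$

The function $\partial_c(w_c(p)/w_c(\bar p))$ vanishes at $p=\bar p$ and is uniformly Lipschitz in $p$ for $c\in[0,9/10]$. Hence

$$\|u(c)\|\lesssim1,\qquad\|u'(c)\|\lesssim\sigma.\tag{16}$$

To bound the penalty, put

$$f_\xi(x)=\frac{\phi_\xi''(x)}{\lambda\kappa}=\frac{\phi_\xi(x)}{(1-cx)^2}\asymp1\qquad(|x|\le1).$$

Let $t_p$ be the triangular density on $[-p,1-p]$ with mode zero. It equals $2(1+x/p)$ to the left of zero and $2(1-x/(1-p))$ to the right. Taylor's formula with integral remainder gives

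$$F_\xi(p)-1=\tfrac12\lambda\kappa\,p(1-p)\bar f_\xi(p),\qquad\bar f_\xi(p)=\int t_pf_\xi\asymp1.$$

Define

$$\gamma_\xi=\max_{p\in\mathcal G}p(1-p)\bar f_\xi(p)\asymp1,\qquad d_j(\xi)=1-\frac{v_j\bar f_\xi(p_j)}{\gamma_\xi}\in[0,1].$$

Then $M_\xi-F_\xi(p_j)=\frac12\lambda\kappa\gamma_\xi d_j(\xi)$. Also $d_j(\xi)\ge1-C_0v_j$ for an absolute constant $C_0$. Using $\log(M/F)\ge(M-F)/M$, $M_\xi\lesssim1$, $\kappa\ge\lambda$, and (13), we obtain

$$\lambda^2\sum_jd_j(\xi)\lesssim D(\xi),\qquad\rho^2\lesssim D(\xi)+R(\theta(\xi))^2.\tag{17}$$

### B.2 Parameters with small penalties

The next lemma shows that two parameters with small penalties and similar values of $R$ define nearly the same tilt. Subscripts 1 and 2 refer to the two parameters, and $R_i=R(\theta(\xi_i))$.

**Lemma 4.** *For $\xi_1,\xi_2\in\Xi$ with $\lambda_1,\lambda_2>0$,*

$$|\rho_1-\rho_2|+\max(\rho_1,\rho_2)\,\sigma\,|c_1-c_2|\lesssim G,\qquad G=|R_1-R_2|+\sqrt{D_1+D_2}.$$

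*Proof.* If $\sum_jv_j\le N/(2C_0)$, then $\sum_jd_j(\xi_i)\ge N/2$. Equation (17) gives $\rho_i^2\lesssim D_i$, which suffices. We may therefore assume $\sum_jv_j\gtrsim N$, so that (14) applies.

Order the parameters so that $\Delta=c_2-c_1\ge0$, and put $\epsilon=\lambda_2-\lambda_1$. For $|x|\le1$,

$$\frac{\lambda_2}{1-c_2x}-\frac{\lambda_1}{1-c_1x}=\frac{n(x)}{(1-c_1x)(1-c_2x)},\qquad n(x)=\epsilon(1-c_1x)+\lambda_1\Delta x.\tag{18}$$

The denominator lies in $(0,4]$. Since $c_1+\lambda_1\le9/10$,

$$|n(x)-\epsilon|\le\tfrac9{10}\max(|\epsilon|,\Delta).\tag{19}$$

**Case 1: $|\epsilon|\ge\Delta$.** Integrate (18) over $[-p_j,1-p_j]$. By (19), all differences $\theta_j(\xi_2)-\theta_j(\xi_1)$ have the sign of $\epsilon$ and magnitude at least $|\epsilon|/40$. Thus (14) gives $\sqrt N|\epsilon|\lesssim|R_1-R_2|$. The left side of the lemma is $\lesssim\sqrt N(|\epsilon|+\Delta)$, so the claim follows.

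**Case 2: $|\epsilon|<\Delta$.** Let $\chi=f_2/f_1\asymp1$. Since $(\log f_\xi)'=(\lambda+2c)/(1-cx)$, equation (19) gives

$$(\log\chi)'(x)=\frac{n(x)+2\Delta}{(1-c_1x)(1-c_2x)}\ge\frac\Delta{40}.$$

Hence $\chi'\gtrsim\Delta$. Let $S_p$ have density $t_pf_1/\bar f_1(p)$, and define

$$\omega(p)=\frac{\gamma_1\bar f_2(p)}{\gamma_2\bar f_1(p)}=\frac{\gamma_1}{\gamma_2}\,\mathbb E\chi(S_p)\asymp1.$$

The density $t_p(x)$ is locally Lipschitz in $p\in(0,1)$, uniformly in $x$, so we may differentiate under the integral. This gives

$$\omega'(p)=\frac{\gamma_1}{\gamma_2}\operatorname{Cov}\big(\chi(S_p),\zeta_p(S_p)\big),\qquad
\zeta_p(x)=\partial_p\log t_p(x)=\begin{cases}\dfrac1{p+x}-\dfrac1p,&-p<x\le0,\\[2mm]\dfrac1{1-p}-\dfrac1{1-p-x},&0\le x<1-p.\end{cases}$$

The function $\zeta_p$ is continuous and has slope at most $-1$ on both pieces. With an independent copy $S_p'$,

$$-\operatorname{Cov}\big(\chi(S_p),\zeta_p(S_p)\big)=-\tfrac12\mathbb E\big[(\chi(S_p)-\chi(S_p'))(\zeta_p(S_p)-\zeta_p(S_p'))\big]\gtrsim\Delta\operatorname{Var}S_p.$$

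The density of $S_p$ is bounded by an absolute constant, so $\operatorname{Var}S_p\gtrsim1$. By continuity at the endpoints,

$$|\omega(p)-\omega(p')|\gtrsim\Delta\,|p-p'|\qquad(p,p'\in[0,1]).\tag{20}$$

On the other hand, the definitions give $1-d_j(\xi_2)=\omega(p_j)(1-d_j(\xi_1))$. Therefore $|\omega(p_j)-1|\lesssim d_j(\xi_1)+d_j(\xi_2)$. Combining this with (20) and $d_j\le1$,

$$N\sigma^2\Delta^2\lesssim\frac1N\sum_{j,j'}\big(\omega(p_j)-\omega(p_{j'})\big)^2\lesssim\sum_j(\omega(p_j)-1)^2\lesssim\sum_j\big(d_j(\xi_1)+d_j(\xi_2)\big).$$

Multiplying by $\min(\lambda_1,\lambda_2)^2$ and applying (17) yields

$$\min(\rho_1,\rho_2)\,\sigma\Delta\lesssim G.\tag{21}$$

The order of $c_1$ and $c_2$ is no longer needed, so relabel to make $\rho_1\le\rho_2$. Put $\theta^\circ=\rho_1u(c_2)$. By (13), (16), and (21), $|R(\theta^\circ)-R_1|\lesssim G$. By (14),

$$\rho_2-\rho_1\lesssim R_2-R(\theta^\circ)\lesssim G.$$

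Since $\sigma\Delta\le1$, the minimum in (21) can now be replaced by the maximum. $\square$

### B.3 The maximal inequality

*Proof of Proposition 3.* The claim is trivial for $L<1$, so assume $L\ge1$.

**Covering.** For integers $d,k\ge0$, let $\Xi_{d,k}$ contain the parameters with $d\le D(\xi)<d+1$ and $k\le R(\theta(\xi))<k+1$. Suppose this set is nonempty, and let $\bar\rho$ be the supremum of $\rho$ on it.

By Lemma 4, $\rho$ varies by $O(\sqrt{d+1})$ on $\Xi_{d,k}$. The same holds for $\bar\rho\sigma c$, because $\bar\rho$ is within $O(\sqrt{d+1})$ of every value of $\rho$ and $\sigma|c_1-c_2|\le1$. We can therefore split $\Xi_{d,k}$ into $O(d+1)$ cells. On each cell, $\rho$ varies by at most one, and $c$ lies in an interval $J\subseteq[0,9/10]$ with $\bar\rho\sigma|J|\le1$.

**One cell.** Choose a parameter in the cell, with tilt $\theta^0=\rho_0u(c_0)$. Write

$$\Lambda=\Lambda_{\theta^0},\qquad R_0=R(\theta^0),\qquad\bar X=X-\mathbb E_{\theta^0}X,\qquad y=L+d.$$

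The map $\theta\mapsto\Lambda_\theta$ is concave, with gradient $\bar X$ at $\theta^0$. Any tilt from the cell satisfies

$$\theta-\theta^0=(\rho-\rho_0)u(c_0)+\rho\int_{c_0}^cu'(t)\,dt.$$

Consequently $\Lambda_\theta\le\Lambda+\Gamma$, where

$$\Gamma=|\langle u(c_0),\bar X\rangle|+\bar\rho\int_J|\langle u'(t),\bar X\rangle|\,dt.$$

By (15), if $W(\xi)\ge L$ somewhere in the cell, then $\Lambda+\Gamma\ge y$. On that event, $y-\Lambda\le2\Gamma-|\Lambda-y|$. Changing measure gives

$$\Pr(\Lambda+\Gamma\ge y)\le e^{-y}\,\mathbb E_{\theta^0}e^{2\Gamma-|\Lambda-y|}.$$

Put $\tau=2(\sqrt y+R_0)\ge2$. Since $\Lambda-R_0^2=\langle\theta^0,\bar X\rangle$,

$$\frac{|\sqrt y-R_0|}2=\frac{|y-R_0^2|}\tau\le\frac{|\Lambda-y|}2+\frac{|\langle\theta^0,\bar X\rangle|}\tau.$$

With $\Gamma'=2\Gamma+|\langle\theta^0,\bar X\rangle|/\tau$, we obtain

$$\Pr(\Lambda+\Gamma\ge y)\le e^{-y-|\sqrt y-R_0|/2}\;\mathbb E_{\theta^0}e^{\Gamma'-|\Lambda-y|/2}.\tag{22}$$

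We can write $\Gamma'=\int|\langle z,\bar X\rangle|\,\nu(dz)$ for a probability measure $\nu$. It gives weight $1/3$ to each of $6u(c_0)$, $3\theta^0/\tau$, and $6\bar\rho|J|u'(t)$ with $t$ uniform on $J$. All these vectors have norm $O(1)$. This follows from (16), the choice of $J$, and the bound $\|\theta^0\|\lesssim R_0+\sqrt{d+1}\le\tau$ given by (17). Jensen's inequality gives

$$e^{\Gamma'}\le\int\big(e^{\langle z,\bar X\rangle}+e^{-\langle z,\bar X\rangle}\big)\,\nu(dz).$$

For any $z$ of norm $O(1)$, a second change of measure and Hoeffding's lemma give

$$\mathbb E_{\theta^0}e^{\langle z,\bar X\rangle-|\Lambda-y|/2}\le e^{\|z\|^2/8}\,\mathbb E_{\theta^0+z}e^{-|\Lambda-y|/2}.$$

Under the tilt $\theta^0+z$, the variable $\Lambda$ is a sum of independent terms of range $O(1)$. Its variance is $\asymp\sum_jv_j(\theta_j^0)^2\asymp R_0^2$. Its mean is at most

$$R_0^2+O\Big(\sum_jv_j\theta_j^0|z_j|\Big)\le R_0^2+O(R_0).$$

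Lemma 1(a) therefore applies with an absolute constant, and the expectation in (22) is $O((1+y)^{-1/2})$. Since $|R_0-k|\le1$, the probability that $W$ reaches $L$ in this cell is

$$\lesssim\Psi(L)\,e^{-d}\,e^{-|\sqrt{L+d}-k|/2}.$$

**Summation.** Adding the bounds over all cells gives

$$\Pr(T\ge L)\lesssim\Psi(L)\sum_{d\ge0}(d+1)e^{-d}\sum_{k\ge0}e^{-|\sqrt{L+d}-k|/2}\lesssim\Psi(L).\qquad\square$$

### B.4 The recovery guarantees

*Proof of Theorem 1(a).* At each lead beyond the boundary, condition on the fractions and apply Proposition 3. A union bound gives $e_+\le CH\Psi(L)$.

The bound on $e_-$ is trivial if $b(L)=0$. Otherwise, Lemma 3 places the tuned parameter $\xi$ in $\Xi$. Hence $T_{h^\star}\ge W_{h^\star}(\xi)$, and (10) applies with $A=18$.

For $\delta>1/7$, the statement is (10) with $A=A(m,\delta)$. We take $C\ge8$ large enough for these bounds, Proposition 3, and Section A.4. $\square$

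*Proof of Corollary 1.* With the stated threshold, $H\Psi(L)/C=\alpha/C^2\le1/8$. The first claim follows by comparing the two parts of Theorem 1.

The function $H\Psi(L)$ decreases continuously and strictly from $H$ to zero. The function $\Psi(b(L))$ is continuous, positive, and nondecreasing. By (5), it is bounded away from one near $L=0$. The two functions therefore cross exactly once. Theorem 1(a) at $L_*$ gives the upper bound on $\mathfrak R$. Theorem 1(b) shows that at least one of $e_+$ and $e_-$ is at least $H\Psi(L_*)/C$. $\square$

*Proof of Corollary 2.* Use Theorem 1(a) with $CH\Psi(L)=\alpha$, and Theorem 1(b) with $H\Psi(L)/C=\alpha$. Both thresholds equal $(1+o(1))\log(H/\alpha)$. The resulting sufficient and necessary conditions for $e_-\le\beta$ both have the form $b(L)\ge(1+o(1))\log(1/\beta)$. Substitute (6) and solve for $N$. $\square$

*Proof of Theorem 2.* Part (a) combines (9) and (5).

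For (b), the union bound gives $e_+\le H\sum_{k\ge2}e^{-L_k}=\alpha$. The stated index satisfies $k\ge2$ and $\delta_k<\delta$, so the gap condition holds with $\delta_k$. Equations (9) and (5) give

$$e_-\le e^{-NI_m(\delta_k,L_k/N)}\le e^{L_k}(1-k/N)^N\le e^{L_k-k}.$$

The final comparison follows from $N\delta^2\le k+1$ and $k(k+1)e^{-k/2}<3<8e^{-1/2}$.

For (c), we have $\delta_k\to\delta$ and $L_k/N\to r$. The function $I_m$ is lower semicontinuous, being a supremum of continuous functions. Hence the grid selector has exponent at least $I_m(\delta,r)$. Conversely, apply Theorem 1(b) with $H\Psi(L)/C=\alpha$. Then $L/N\to r$, and continuity in $r$ gives the matching upper bound for every selector. $\square$

*Proof of Corollary 3.* We follow the Monte Carlo step of Anonymous (2026, Appendix B.3). Beyond the boundary, the observed and resampled statistics are exchangeable. The plus-one $p$-values are therefore valid, and $e_+\le\alpha$.

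At the boundary, the proof of Theorem 1(a) gives $\Pr(T_{h^\star}<L)\le C\Psi(b(L))$. Put $t=\alpha/H$ and condition on rounded pools with $T_{h^\star}\ge L$. The resampled contrasts are independent with laws $Q_{p_j}$. By Proposition 3, each resample reaches the observed statistic with probability at most $t/4$.

Failure to reject requires more than $t(B+1)-1\ge tB/2$ such resamples. The multiplicative Chernoff bound gives

$$\Pr\big(\mathrm{Bin}(B,t/4)\ge tB/2\big)\le e^{-tB/12},$$

which is the remaining term. $\square$
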